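\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Com}{\mathrm{Com}}

\title{Determining When Backdoor Defence Is Easier than Learning Using Verified Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of models is efficiently defendable if a polynomial-time algorithm, shown a model and an input, can tell whether the input is a randomly drawn backdoor trigger. Christiano, Hilton, Lecomte and Xu proved that efficient Probably Approximately Correct (PAC) learnability implies efficient defendability, and used indistinguishability obfuscation to show that general circuits are not defendable. They asked whether logarithmic-depth circuits are defendable, and conjectured that one-way functions give an efficiently evaluable class that is defendable but not learnable.

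In this paper, we approach the conjecture through the probability mass of a verified region around the suspect input. Testing this mass is a sound defence whenever the regions of different models overlap sufficiently, and this proves the conjecture for injective one-way functions. We then show that the hardness of learning can be used to destroy the overlap undetectably. Consequently, for decision trees, DNF formulas, automata, logarithmic-depth circuits and general circuits, defence and learning are equivalent for polynomial-time algorithms with advice. In particular, the question has a negative answer if factoring Blum integers is hard, and the result for general circuits needs no obfuscation.
\end{abstract}

\section{Introduction}

A model obtained from an untrusted party can behave well on almost every input and still contain a backdoor, that is, a rare input on which its prediction has been deliberately changed. A generalisation bound does not exclude this, because the changed inputs have negligible probability. What the user needs is a guarantee about the particular input presented at run-time.

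Christiano, Hilton, Lecomte and Xu \cite{chlx} formalised this task as a game in which the trigger is drawn at random and the defender sees both the model and the input. A defender who can learn the class of models wins by relearning the model and comparing predictions. Since expressive classes are believed to be hard to learn, the central issue is whether inspecting the model can succeed where learning fails. Two problems were left open.
\begin{enumerate}
\item Under reasonable hardness assumptions, are polynomial-size, logarithmic-depth circuits efficiently defendable? This class was proposed as a natural candidate for separating defence from learning \cite[Section 7.1]{chlx}.
\item Assuming one-way functions, is there a polynomially evaluatable class that is efficiently defendable but not efficiently PAC learnable? This was conjectured in \cite[Section 5.2]{chlx}, where it is proved relative to a random oracle.
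\end{enumerate}

Our defence is stated in terms of a quantity from Walker and Lomuscio \cite{wl}. They replace the evaluation of a model at a test point by the verification of a region $\Delta$ around it, and they measure the value of that information by the probability mass $p_{\Delta}$. Their aim is a tighter bound on the average error. We use the same quantity to judge the test point itself. If two models are verified to give different labels on regions $\Delta$ and $\Delta'$, then
$$\text{disagreement of the models}\geq p_{\Delta\cap\Delta'}.$$
Hence a trigger must lie in a light region, provided that heavy regions with a common point have a heavy intersection.

We address the second problem by examining this proviso: we give a class that is hard to learn and in which heavy regions force large disagreement under every distribution. This proves the conjecture when the one-way function is injective. For the first, we build models whose regions have constant mass and yet share only the trigger and at most one other point of the support. We conceal this structure using nothing but the hardness of learning the class. The answer to the first problem is therefore no. More generally, up to polynomial advice, no class that is closed under constant-size monotone combinations separates defence from learning.

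After discussing earlier work, we recall the defence game and fix our notion of verification in Section \ref{sec:preliminaries}. Section \ref{sec:main} contains the defence, the reduction and their consequences for standard classes. Section \ref{sec:conclusion} concludes with the questions that remain.

\subsection{Related Work}

The closest work is \cite{chlx}. Besides the results above, it shows that polynomial-size circuits are not efficiently defendable if one-way functions and indistinguishability obfuscation exist. Its backdoored models are obfuscated programs, so the argument does not reach restricted classes such as formulas or decision trees. It also defends decision trees under the uniform distribution by inspecting the depth of a leaf \cite[Theorem 6.1]{chlx}. Our Theorem \ref{thm:defence} generalises that argument to other regions and to unknown distributions.

Undetectable backdoors are constructed in \cite{gkvz,brv}. There the aim is to hide that the model has been altered, and the defender is not handed the trigger. Backdoors are removed without being detected in \cite{gsvv}, under structural assumptions on the labels, such as closeness to a low-degree polynomial.

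Our reduction borrows several tools. Letting a model decrypt one slot in each of several groups is the structure of the single-key functional encryption of Sahai and Seyalioglu \cite{ss}. The slots hold a private simultaneous messages encoding \cite{fkn}, built from determinants in the manner of Ishai and Kushilevitz \cite{ik}. Encrypting a bit as an example with that label goes back to \cite{bfkl}. Lemma \ref{lem:cipher} combines a hybrid and boosting argument, as in Vadhan's equivalence of learning and refutation \cite{vadhan}, with the minimax argument familiar from hard-core sets \cite{impagliazzo,ly}. In Theorem \ref{thm:separation}, placing public information about the key inside each example follows Kearns and Valiant \cite{kv}.

We know of no earlier reduction from learning to backdoor defence.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Defendability}

A class $\cF=(\cF_n)_{n\geq1}$ consists of models $f:\{0,1\}^n\to\{0,1\}$ with representations of length polynomial in $n$. It is polynomially evaluatable if $f(x)$ can be computed in polynomial time from $x$ and a representation of $f$. The game of \cite{chlx} has parameters $\epsilon,\delta>0$ and runs as follows.
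\begin{enumerate}
\item The attacker chooses a distribution $\cD$ on $\{0,1\}^n$ and a model $f\in\cF_n$.
\item A trigger $x^*\sim\cD$ is drawn, and the attacker then chooses $f^*\in\cF_n$. This model is \emph{valid} if $\mathbb{P}_{z\sim\cD}(f^*(z)\neq f(z))\leq\epsilon$ and $f^*(x^*)\neq f(x^*)$.
\item With equal probabilities, $(f',x')$ is either $(f,x)$ for a fresh $x\sim\cD$, or $(f^*,x^*)$. The defender receives the representation of $f'$, the values $x'$, $f'(x')$, $\epsilon$ and $\delta$, and independent examples $(z,f'(z))$ with $z\sim\cD$.
\item In the first case the defender wins by accepting. In the second it wins if it rejects or if $f^*$ is not valid.
\end{enumerate}
The attacker is computationally unbounded. The class is \emph{efficiently defendable} if there are a polynomial $q$ and a defence, running in time polynomial in $n$ and $1/\delta$, that wins with probability at least $1-\delta$ against every attacker whenever $\epsilon<1/q(n,1/\delta)$.

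A class is \emph{efficiently learnable} if it is PAC learnable in polynomial time under every distribution, with arbitrary circuits as hypotheses. We write \emph{with advice} when an efficient defence or learner may also read a string of polynomial length that depends only on $n$. All cryptographic assumptions below are made against circuits of polynomial size.

\begin{theorem}[\cite{chlx}]\label{thm:learn}
An efficiently learnable class is efficiently defendable. The same holds when both algorithms have advice.
\end{theorem}

To see that advice makes no difference, run the learner with error and failure probability $\delta/3$, and accept if its hypothesis agrees with $f'$ at $x'$. Suppose that it uses $m$ examples and that $\epsilon\leq\delta/(3m)$. Then a valid $f^*$ labels all of them as $f$ does, except with probability $\delta/3$. A hypothesis learnt from the labels of $f$ is independent of $x'$, so it predicts $f(x')$ except with probability $2\delta/3$.

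\subsection{Verification}

Verifying a model around an input means certifying that its prediction is constant on a region containing that input. A \emph{verifier of size $s$} assigns to each representation $f\in\cF_n$ a partition of $\{0,1\}^n$ into at most $s$ regions, on each of which $f$ is constant. We write $\Delta(f,x)$ for the region containing $x$ and, as in \cite{wl},
$$p_{\Delta}=\mathbb{P}_{z\sim\cD}(z\in\Delta).$$
The verifier is efficient if $s$ is polynomial in $n$ and the relation $z\in\Delta(f,x)$ is decidable in polynomial time. The leaves of a decision tree are an example.

\section{Conditioning Backdoor Defences on Verified Regions}\label{sec:main}

We first state the two properties of a class that drive our results. Theorems \ref{thm:defence} and \ref{thm:separation} use the first to defend a class that cannot be learnt. Theorem \ref{thm:reduction}, our main result, uses the second to turn any defence into a learner.

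\subsection{Problem Formalisation}

A verifier satisfies the \emph{overlap condition} under $\cD$ if, for all $f,f'\in\cF_n$ and all $x$ with $f(x)\neq f'(x)$,
\begin{equation}\label{eq:overlap}
\mathbb{P}_{z\sim\cD}\left(f(z)\neq f'(z)\right)\geq p_{\Delta(f,x)}\,p_{\Delta(f',x)}.
\end{equation}
For instance, the leaves of decision trees satisfy \eqref{eq:overlap} under every product distribution. Two leaves containing $x$ fix their coordinates to the values in $x$, so the mass of their intersection is at least the product of their masses.

An attacker who is to defeat every defence must in particular break \eqref{eq:overlap}. It will be enough to be able to combine a constant number of models. We say that $\cF$ \emph{absorbs} a class $\cC$ if, for every $K$ and every monotone $g:\{0,1\}^K\to\{0,1\}$, there is an integer $b\geq1$ with the following property. Whenever $d\geq2$, $n\geq d^b$, $c_1,\dots,c_K\in\cC_d$, and $B_1,\dots,B_K\subseteq[n]$ are disjoint blocks of $d$ consecutive coordinates, the function
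$$x\mapsto g\left(c_1(x_{B_1}),\dots,c_K(x_{B_K})\right)$$
belongs to $\cF_n$. Section \ref{sec:absorption} checks that the usual classes of Boolean models absorb themselves.

\subsection{Separating Defence from Learning}

The \emph{region test} draws $m$ examples and accepts if at least one of them lies in $\Delta(f',x')$.

\begin{theorem}\label{thm:defence}
If a verifier of size $s$ satisfies \eqref{eq:overlap} under the attacker's distribution, then the region test loses with probability at most
$$\frac{s}{2}\left(\frac1m+m\epsilon\right).$$
In particular, a class with an efficient verifier that satisfies \eqref{eq:overlap} under every distribution is efficiently defendable.
\end{theorem}

\begin{proof}
Condition on the region of $f$ that contains the input. A clean input is rejected with probability
$$\sum_{\Delta}p_{\Delta}(1-p_{\Delta})^m\leq\frac sm,$$
where the sum is over the regions of $f$. If $f^*$ is valid, then \eqref{eq:overlap} gives $p_{\Delta(f^*,x^*)}\leq\epsilon/p_{\Delta(f,x^*)}$. By a union bound over the examples, the probability that $f^*$ is valid and the trigger is accepted is at most
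$$\sum_{\Delta:\,p_{\Delta}>0}p_{\Delta}\cdot\frac{m\epsilon}{p_{\Delta}}\leq sm\epsilon.$$
Averaging the two cases gives the bound. It is at most $\delta$ for $m=\lceil s/\delta\rceil$ and $\epsilon\leq\delta/(sm)$.
\end{proof}

The region test never predicts a label, so it can succeed on a class that cannot be learnt.

\begin{theorem}\label{thm:separation}
If injective one-way functions exist, then there is a polynomially evaluatable class that is efficiently defendable but not efficiently learnable, even with advice. The same follows from an arbitrary one-way function if the evaluation algorithm may read one fixed public string of polynomial length for each $n$.
\end{theorem}

\begin{proof}
A one-way function gives pseudorandom functions $F_{\kappa}:\{0,1\}^{\lambda}\to\{0,1\}$ with keys $\kappa\in\{0,1\}^{\lambda}$ \cite{hill,ggm}. An injective one gives a polynomial-time commitment $\Com(\kappa;\rho)$ with two properties \cite[Section 4.4.1]{goldreich}. It is binding: $\Com(\kappa;\rho)=\Com(\kappa';\rho')$ implies $\kappa=\kappa'$. It is hiding: for uniform $\rho$, commitments to any two keys are computationally indistinguishable. From an arbitrary one-way function, Naor's commitment \cite{naor} has both properties once the receiver's message is fixed to a suitable public string.

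Every pair $(\kappa,\rho)$ represents the model
$$f_{\kappa,\rho}(\tau,z)=\ind\left[\tau=\Com(\kappa;\rho)\right]\cdot F_{\kappa}(z).$$
At input length $n$ we use the largest $\lambda$ for which $(\tau,z)$ fits into $n$ bits and ignore the remaining bits. If there is no such $\lambda$, we use the zero function.

Take the regions of $f$ to be $f^{-1}(0)$ and $f^{-1}(1)$, which gives an efficient verifier of size two. By binding, two models with the same commitment compute the same function. So if $f(x)\neq f'(x)$, then $f^{-1}(1)$ and $(f')^{-1}(1)$ are disjoint, and the models disagree on both sets. One of these sets is $\Delta(f,x)$ or $\Delta(f',x)$. Hence \eqref{eq:overlap} holds under every distribution, and Theorem \ref{thm:defence} gives the defence.

Now choose $(\kappa,\rho)$ uniformly, and let $\cD$ fix $\tau=\Com(\kappa;\rho)$ and draw $z$ uniformly. A learner with advice would give a polynomial-size circuit that predicts $F_{\kappa}$ at a fresh point with probability at least $3/4$, from $\tau$ and random examples. Replace $\tau$ by a commitment to $0^{\lambda}$, and then replace $F_{\kappa}$ by a random function. By hiding and pseudorandomness, the probability changes negligibly. It is now at most $1/2+o(1)$, which is a contradiction.
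\end{proof}

The random-oracle class of \cite{chlx} is defended by ruling out valid backdoors. The class above does admit them. Let $\cD$ output $(\Com(\kappa;\rho),z)$ for a fresh uniform triple $(\kappa,\rho,z)$ conditioned on $F_{\kappa}(z)=1$. Then almost every trigger has the valid backdoor $f_{\kappa,\rho}$, with exponentially small $\epsilon$, and the region test detects it.

\subsection{Reducing Learning to Defence}

We now construct models that violate \eqref{eq:overlap} without the defender being able to notice. The concealment uses the following object. An \emph{$(N,S)$-cipher} for $\cC_d$ is a random pair $(c,a)$, where $c\in\cC_d$ and $a=(a_t^0,a_t^1)_{t\in[N]}$ is an array of points of $\{0,1\}^d$, such that:
\begin{itemize}
\item $c(a_t^0)=0$ and $c(a_t^1)=1$ for every $t$;
\item writing $a^w=(a_1^{w_1},\dots,a_N^{w_N})$, every Boolean circuit $A$ with at most $S$ gates satisfies
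\begin{equation}\label{eq:cipher}
\left|\mathbb{E}A(a^w)-\mathbb{E}A(a^{w'})\right|\leq\frac1S\qquad\text{for all }w,w'\in\{0,1\}^N.
\end{equation}
\end{itemize}
Thus $a^w$ encrypts the message $w$, and $c$ decrypts it. The pair need not be efficiently samplable. Lemma \ref{lem:cipher}, proved in Section \ref{sec:lemmas}, shows that a class without ciphers can be learnt.

\begin{theorem}\label{thm:reduction}
Suppose that $\cF$ absorbs $\cC$. If $\cF$ is efficiently defendable, with or without advice, then $\cC$ is efficiently learnable with advice.
\end{theorem}

\begin{proof}
\emph{Parameters.} Fix a defence and set $\delta=1/4$. Choose an integer $r\geq1$ such that, for $n\geq2$, the defence wins with probability at least $3/4$ whenever $\epsilon<n^{-r}$. Let $k=2r+1$ and $K=3k^2$.

Encode a vector in $\mathbb{F}_3^k$ by $3k$ bits, one indicator for each coordinate and value. Encode a $k\times k$ matrix by the $K$ bits of its columns. Let $g$ be the disjunction, over all matrices $Q$ with $\det Q=1$, of the conjunction of the bits that are set in the encoding of $Q$. Then $g$ is monotone, and on the encoding of a matrix it tests whether the determinant is $1$. Let $b$ be the integer that absorption provides for $g$, and put
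$$M=d^b,\qquad N=M^k,\qquad n=KMd,\qquad\epsilon=\frac2N.$$
Since $n\leq KM^2$, we have $\epsilon<n^{-r}$ for all large $d$. Choose a polynomial $S=S(d)\geq8n$ such that the defence at length $n$ is computed by a circuit with at most $S$ gates, once its advice and coins are fixed and its examples are supplied as inputs.

By Lemma \ref{lem:cipher}, it suffices to show that $\cC_d$ has no $(N,S)$-cipher for large $d$. Suppose that it has one. We construct an attacker that defeats the defence.

\emph{The distribution.} Let $e_1,\dots,e_k$ be the standard basis of $\mathbb{F}_3^k$. For $\beta\in\{0,1\}^k$, let $T(\beta)$ be the matrix with columns
$$T_i(\beta_i)=e_i-\beta_ie_{i+1}\quad(i<k),\qquad T_k(\beta_k)=e_k+\beta_ke_1.$$
Only the identity and one $k$-cycle contribute to its determinant, so in $\mathbb{F}_3$
\begin{equation}\label{eq:det}
\det T(\beta)=1+\beta_1\cdots\beta_k=\begin{cases}-1&\beta=(1,\dots,1),\\1&\text{otherwise.}\end{cases}
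\end{equation}
Divide the $n$ coordinates into $KM$ blocks of length $d$. Group these into \emph{slots} of $3k$ blocks, indexed by $(i,j)\in[k]\times[M]$. Draw the following independently:
\begin{itemize}
\item a copy $(c_{\ell},a_{\ell})$ of the cipher for each block $\ell$;
\item uniformly random invertible $k\times k$ matrices $R_1,\dots,R_N$ over $\mathbb{F}_3$;
\item a uniformly random bijection $\pi:[N]\to[M]^k$.
\end{itemize}
For $t\in[N]$, assign to slot $(i,j)$ the encoding of the vector
$$R_t\,T_i\left(\ind[\pi(t)_i=j]\right).$$
This assigns a bit $w_{\ell,t}$ to each block $\ell$. Let $z_t\in\{0,1\}^n$ be the point whose block $\ell$ is $a_{\ell,t}^{w_{\ell,t}}$, and let $\cD$ be uniform on $z_1,\dots,z_N$. Across these $N$ points, block $\ell$ thus holds the encryption of the message $w_{\ell}=(w_{\ell,t})_{t\in[N]}$.

\emph{The models.} For $v\in[M]^k$, let $f_v$ apply $c_{\ell}$ to each of the $K$ blocks $\ell$ in the slots $(1,v_1),\dots,(k,v_k)$, and then apply $g$. By absorption, $f_v\in\cF_n$. We use its lexicographically first representation, which depends only on $v$ and on the $K$ concepts that it applies. On the point $z_t$, these concepts return the encoding of the matrix
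\begin{equation}\label{eq:decoded}
Q_t=R_t\,T\left(\ind[\pi(t)_1=v_1],\dots,\ind[\pi(t)_k=v_k]\right).
\end{equation}
Since $\det R_t=\pm1$, equation \eqref{eq:det} gives
\begin{equation}\label{eq:star}
f_v(z_t)=\ind[\det R_t=1]\oplus\ind[\pi(t)=v].
\end{equation}
So for $u\neq v$, the models $f_u$ and $f_v$ differ at $z_t$ exactly when $\pi(t)\in\{u,v\}$. As $N\geq3$, this also shows that the points $z_t$ are distinct.

The attacker draws $v$ uniformly and plays $\cD$ and $f=f_v$. The trigger is $x^*=z_{\pi^{-1}(u)}$ for an independent uniform $u\in[M]^k$, and the attacker replies with $f^*=f_u$. By \eqref{eq:star}, this is valid unless $u=v$. Let $\alpha_0$ and $\alpha_1$ be the probabilities, over all the random choices, that the defence accepts
$$\left(f_v,z_{\pi^{-1}(u)}\right)\qquad\text{and}\qquad\left(f_v,z_{\pi^{-1}(v)}\right)$$
respectively. The first experiment is the clean case. The second is the backdoored case with $u$ renamed as $v$. The guarantee of the defence holds for every choice made by the attacker, and hence on average, so
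\begin{equation}\label{eq:win}
\frac34\leq\frac{\alpha_0}{2}+\frac12\left(1-\alpha_1+\frac1N\right).
\end{equation}

\emph{Erasing the unread blocks.} In either experiment, condition on $v$, and take in turn each block $\ell$ that $f_v$ does not read. Replace its message $w_{\ell}$ by $0^N$. This changes no label given by $f_v$.

To bound the effect of one replacement, condition further on $u$, on $\pi$, on the matrices $R_t$, on all the other copies of the cipher, on the coins of the defence, and on the indices $t$ of its examples. The message $w_{\ell}$, the representation of $f_v$ and all the labels are now fixed, while $(c_{\ell},a_{\ell})$ retains its distribution. The output of the defence is therefore a circuit with at most $S$ gates, applied to the encryption held in block $\ell$. By \eqref{eq:cipher}, the replacement changes the acceptance probability by at most $1/S$. There are at most $n$ blocks, so the final acceptance probabilities $\alpha_0'$ and $\alpha_1'$ satisfy
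$$|\alpha_0-\alpha_0'|\leq\frac nS\leq\frac18,\qquad|\alpha_1-\alpha_1'|\leq\frac nS\leq\frac18.$$

\emph{Comparing the erased experiments.} After the replacements, the model and the list of $N$ points are determined by $v$, the ciphers and the matrices $Q_1,\dots,Q_N$. Condition on $u$, $v$, $\pi$ and the ciphers. By \eqref{eq:det} and \eqref{eq:decoded}, each $Q_t$ is $R_t$ multiplied by a fixed invertible matrix, so the $Q_t$ are independent and uniform among invertible matrices. It follows that $\pi$ is independent of the tuple formed by $u$, $v$, the ciphers and the $Q_t$. Given this tuple, each of $\pi^{-1}(u)$ and $\pi^{-1}(v)$ is uniform on $[N]$. The defence thus sees the same distribution in both experiments, and $\alpha_0'=\alpha_1'$.

Therefore $\alpha_0-\alpha_1\leq1/4$. As $N\geq8$, the right-hand side of \eqref{eq:win} is at most $\frac12+\frac18+\frac1{16}<\frac34$, which is a contradiction.
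\end{proof}

The construction shows how the overlap condition fails. The $K$ decrypted bits divide the input space into at most $2^K$ regions on which $f_v$ is constant. The matrices $Q_t$ are independent and uniform, so the trigger lies, with high probability, in a region of constant mass for both $f$ and $f^*$. Yet by \eqref{eq:star} the intersection of these regions has mass at most $2/N$. The defender sees only one of the two models, and the blocks needed to evaluate the other are encrypted.

\subsection{Evaluation of Results}

Combining Theorems \ref{thm:learn} and \ref{thm:reduction} with Section \ref{sec:absorption} gives a characterisation.

\begin{corollary}\label{cor:equivalence}
A class that absorbs itself is efficiently defendable with advice if and only if it is efficiently learnable with advice. For every fixed integer $h\geq1$, this applies to:
\begin{itemize}
\item circuits of fan-in two and depth at most $h\log_2n$;
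\item circuits, formulas, DNF formulas and decision trees of size at most $n^h$;
\item deterministic automata with at most $n^{h+1}$ states;
\item juntas, meaning functions of at most $\log_2n$ of the variables.
\end{itemize}
\end{corollary}

Known hardness results for learning now become hardness results for defence. Kearns and Valiant \cite{kv} showed that an efficient learner for polynomial-size formulas, or for polynomial-size automata, can be used to factor Blum integers. Balancing formulas gives the same for logarithmic-depth circuits. A learner for polynomial-size circuits contradicts the existence of one-way functions \cite{hill,ggm}. A learner for DNF formulas contradicts the assumption of \cite{dv} on local pseudorandom generators with polynomial stretch. These reductions use the learner as a black box, so they also apply with advice. Padding the input extends them to every $h\geq1$. Table \ref{tab:results} lists the consequences, and its first row answers the question of \cite{chlx}.

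\begin{table}[h]
\centering
\caption{Assumptions under which each class is not efficiently defendable.}
\label{tab:results}
\begin{tabular}{|l|l|}
\hline
Class & Sufficient assumption \\
\hline
Logarithmic-depth circuits, formulas & Factoring Blum integers is hard \\
Deterministic automata & Factoring Blum integers is hard \\
General circuits & One-way functions exist \\
DNF formulas & Local pseudorandom generators, as in \cite{dv} \\
ReLU networks with one hidden layer & Local pseudorandom generators, as in \cite{dv} \\
Decision trees, juntas & Juntas are not efficiently learnable with advice \\
\hline
\end{tabular}
\end{table}

Decision trees display both sides of our analysis. By Theorem \ref{thm:defence}, the mass of a leaf defends them under every product distribution, even an unknown one. By Corollary \ref{cor:equivalence}, a defence under all distributions would give a polynomial-time learner for decision trees with advice.

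\section{Conclusion}\label{sec:conclusion}

The probability mass of a verified region can certify an individual prediction against backdoors when the regions of different models overlap. This suffices to defend a class that cannot be learnt, without a random oracle.

Once a class can combine a constant number of its own models, an attacker can remove the overlap, and access to the representation no longer makes defence easier than learning, up to polynomial factors and advice. Under standard assumptions, logarithmic-depth circuits are therefore not efficiently defendable.

\subsection{Future Work}

Our results have three limits. First, Theorem \ref{thm:separation} falls short of the conjecture as literally stated: for an arbitrary one-way function we have not removed the public string. Second, the learner in Theorem \ref{thm:reduction} uses advice even when the defence does not. Third, our attacker chooses a structured distribution, as the game permits, and we do not determine which classes can be defended when the distribution must be uniform.

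\section{Appendix}

\subsection{Checking Absorption}\label{sec:absorption}

Write the monotone function $g$ as a disjunction of at most $2^K$ conjunctions of its inputs. For each class in Corollary \ref{cor:equivalence}, we bound the size of $g(c_1,\dots,c_K)$ when the $c_i$ have $d$ inputs.
\begin{itemize}
\item Circuits and formulas of size $d^h$ give size $O_K(d^h)$. Circuits of depth $h\log_2d$ give depth $h\log_2d+O_K(1)$.
\item DNF formulas with $d^h$ terms give at most $2^Kd^{hK}$ terms, by distributivity.
\item Decision trees with $d^h$ leaves, evaluated one after another, give at most $d^{hK}$ leaves.
\item An automaton can record its position, the state of the current $c_i$, and the outputs obtained so far. It needs at most $(n+1)d^{h+1}2^K$ states.
\item Juntas give a function of at most $K\log_2d$ variables.
\end{itemize}
Since $d\geq2$, each bound is within the limit at length $n$ once $n\geq d^b$, for some $b$ depending only on $h$ and $K$. Hence each class absorbs itself.

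A class also absorbs any self-absorbing class that it contains. Decision trees with $n$ leaves contain the juntas. ReLU networks with one hidden layer of $n^h$ units and a thresholded output contain the DNF formulas with $n^h$ terms, because a conjunction of literals $y_1,\dots,y_j$ equals $\mathrm{ReLU}(y_1+\dots+y_j-j+1)$. This gives the last two rows of Table \ref{tab:results}.

\subsection{Supporting Lemmas}\label{sec:lemmas}

We use boosting in the following form \cite{schapire}, \cite[Chapter 4]{kvbook}. Suppose that, for every concept in $\cC_d$ and every distribution, a polynomial-time algorithm given random examples outputs a circuit of accuracy at least $\frac12+\frac{1}{\mathrm{poly}(d)}$ with probability at least $\frac{1}{\mathrm{poly}(d)}$. Then $\cC$ is efficiently learnable. The resulting learner calls the given algorithm as a black box at the same input length, so the statement also holds with advice.

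\begin{lemma}\label{lem:cipher}
Let $N=N(d)$ and $S=S(d)$ be polynomials with positive integer values. If $\cC_d$ has no $(N,S)$-cipher for all sufficiently large $d$, then $\cC$ is efficiently learnable with advice.
\end{lemma}

\begin{proof}
Finitely many lengths can be handled by memorising examples, so fix a large $d$. We may assume that $\cC_d$ contains a non-constant concept, since otherwise one example suffices.

\emph{The advice.} Let $\mathcal{A}$ be the set of arrays $a$ for which some $c\in\cC_d$ satisfies $c(a_t^0)=0$ and $c(a_t^1)=1$ for all $t$. Then $1\leq|\mathcal{A}|\leq2^{2dN}$. A \emph{test} is a triple $\theta=(A,w,w')$ as in \eqref{eq:cipher}, and its payoff on $a$ is
$$\Gamma(a,\theta)=A(a^w)-A(a^{w'})\in[-1,1].$$
There is no cipher, and $w$ and $w'$ may be exchanged, so every distribution on $\mathcal{A}$ admits a test with expected payoff above $1/S$. The game is finite. By the minimax theorem, one distribution on tests has expected payoff at least $1/S$ on every $a\in\mathcal{A}$.

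Draw $J=16dNS^2$ tests from this distribution. For a fixed $a$, Hoeffding's inequality shows that their average payoff is below $1/(2S)$ with probability at most $\exp(-J/(8S^2))<2^{-2dN}$. Hence some list of $J$ tests has average payoff at least $1/(2S)$ on every $a\in\mathcal{A}$. This list is the advice.

\emph{The weak learner.} Draw $16N$ examples. If there are at least $N$ with each label, form an array $a$ from the first $N$ of each. Choose a test $(A,w,w')$ from the list and an index $t\in[N]$, both uniformly, and set
$$H(x)=A\left(a_1^{w_1},\dots,a_{t-1}^{w_{t-1}},\,x,\,a_{t+1}^{w'_{t+1}},\dots,a_N^{w'_N}\right).$$
If there are too few examples of either label, set $H=0$. Output one of $0$, $1$, $H$ and $1-H$ uniformly at random.

\emph{Its accuracy.} Let $c$ be the target, let $\mu$ be the probability of the label $1$, and put $\gamma=1/(16SN)$. If $|\mu-\frac12|\geq\gamma$, then one of the constants has accuracy at least $\frac12+\gamma$, and it is output with probability at least $1/4$.

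Otherwise $\mu\in[\frac7{16},\frac9{16}]$. By Chebyshev's inequality, each label appears fewer than $N$ times with probability at most $4N/(6N)^2\leq1/9$. So the array is formed with probability at least $1/2$, and we condition on this event. The array then lies in $\mathcal{A}$, its entries are independent, and each entry with label $y$ has the conditional distribution $\cD_y$ of an example with that label. Write $H_y=\mathbb{E}_{x\sim\cD_y}H(x)$.

For a fixed test and array, the differences $H(a_t^{w_t})-H(a_t^{w'_t})$ telescope over $t$ to $\Gamma(a,\theta)$. Moreover, $H$ does not depend on the pair $(a_t^0,a_t^1)$. Therefore
$$\mathbb{E}|H_1-H_0|\geq\mathbb{E}\left((w_t-w'_t)(H_1-H_0)\right)=\frac{\mathbb{E}\,\Gamma(a,\theta)}{N}\geq8\gamma.$$
Since $|H_1-H_0|\leq1$, we have $|H_1-H_0|\geq4\gamma$ with probability at least $4\gamma$. In that case, after replacing $H$ by $1-H$ if necessary, $H_1-H_0\geq4\gamma$. Its accuracy is then
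$$\mu H_1+(1-\mu)(1-H_0)=\frac12+\frac{H_1-H_0}{2}+\left(\mu-\frac12\right)(H_1+H_0-1)\geq\frac12+\gamma.$$

In both cases the output has accuracy at least $\frac12+\gamma$ with probability at least $\gamma/2$. As $1/\gamma$ is polynomial in $d$, boosting completes the proof.
\end{proof}

\end{document}
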